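# The Capacity of Safe Decision Making: Sharp Limits on Learning and Tracking a Safe Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an agent can learn an unknown linear cost when, with probability $1-\delta$, the expected cost of every strategy it plays must lie in an interval of half-width $\psi$. Under unit Gaussian noise, multiplying the volume of the certified safe set by $e^G$ takes $(4+o(1))\,G\log(G/\delta)/\psi^2$ rounds. Safe play therefore has a *capacity* of $\Gamma=\psi^2/(4\log(T/\delta))$ nats per round. If the cost vector drifts by $\rho$ per round in a norm on $\mathbb R^d$, a confidence ball of radius $K$ can be maintained safely up to the speed $\rho=K\Gamma/d$ and no further. This threshold is asymptotically exact for the Euclidean norm in high dimension. By convex duality, it holds up to logarithmic factors for *every* norm. Finally, we give an algorithm that stays safe on any symmetric convex strategy set when the environment drifts and no fallback strategy exists. On the Euclidean ball, we determine the largest tolerable speed up to an absolute constant.

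## 1 Introduction

An agent that interacts with people must often keep some quantity within a range while it learns. A game should be neither too easy nor too hard [Bernasconi-de-Luca et al., 2021], and a dose neither too low nor too high. Bernasconi, Cacciamani, Gatti and Trovò [2022] model this by an unknown linear cost that must stay in an interval. Their algorithm, BAN-SOLO, plays in the polar set of a confidence region. Their analysis takes as given that this region shrinks at a rate $K(t)$, that the cost never changes, and that some strategies are known to be safe throughout.

These premises leave a basic question open. Under bandit feedback the agent learns only from what it plays, and it may play only what it has learned to be safe. *How fast can this loop run, and how fast can the environment change before it breaks?* We answer as follows.

- Theorem 1 bounds the information that any safe agent can collect, with the sharp constant.
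- Theorem 2 gives the time needed to grow the safe set from one symmetric convex body to another. To first order, the bodies matter only through the ratio of their volumes.
- Theorem 3 gives the critical speed of drift for maintaining a confidence region, in every norm.
- Theorem 4 shows how to stay safe when no strategy is permanently safe, and at what speed this becomes impossible.

Earlier work on safe linear bandits and safe Gaussian-process optimization mostly treats fixed environments [Sui et al., 2015, Amani et al., 2019, Bottero et al., 2024]. Pacchiano et al. [2024] prove a lower bound with a term of order $1/\psi^2$, and Saligrama [2026] bounds regret through the information available before a possibly unsafe action. Hamoud et al. [2025] obtain zero violations under slowly changing constraints that are observed without noise, and Li et al. [2024] give a safe algorithm for time-varying Gaussian processes. We know of no earlier matching bounds on the growth of the safe set or on the tolerable drift.

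Several of our tools come from communication and control. The interval makes the feedback an amplitude-limited channel [Smith, 1971], whose Shannon capacity is about $\psi^2/2$. The safe capacity turns out to be smaller by the factor $2\log(T/\delta)$. Our static algorithm is a version of the scheme of Schalkwijk and Kailath [1966]. A similar logarithmic back-off appears in the scheme of Ben-Yishai and Shayevitz [2017]. Comparing volume expansion with capacity is the idea behind data-rate theorems [Tatikonda and Mitter, 2004]. We also use random-sign probes [Spall, 1992] and the least-mean-squares update [Widrow and Hoff, 1960]. The main new ingredients are the hidden-auditor argument of Section 3 and the multiscale filter of Section 5.

## 2 Preliminaries

We first describe the interaction, and then collect the facts from convex geometry that we need.

### 2.1 Decision Making with Interval Constraints

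At each round $t\in[T]$ the agent selects a strategy with expected cost $c_t$ and observes $\ell_t=c_t+\eta_t$. The $\eta_t$ are independent standard Gaussians. The round is *safe* if $c_t\in\mathcal C=[\alpha,\beta]$. The agent may randomize, and it is *$\delta$-safe* if all rounds are safe with probability at least $1-\delta$. We write

$$\psi=\frac{\beta-\alpha}{2},\qquad \Lambda=\log\frac T\delta,\qquad \Gamma=\frac{\psi^2}{4\Lambda}.$$

We assume $\psi\le1$, so the noise is at least as large as the tolerance. Unless stated otherwise, $\delta\le1/40$. Utilities play no role: our lower bounds apply to every safe agent, whatever it is trying to maximize.

In a *drifting environment of speed $\rho$*, the cost vector $\omega_t\in\mathbb R^d$ starts from a known $\omega_0$ and satisfies $\|\omega_t-\omega_{t-1}\|\le\rho$ in a given norm. The environment may choose $\omega_t$ using everything that happened before round $t$.

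### 2.2 Convex Geometry

A *body* is a compact, convex, origin-symmetric set with non-empty interior. Its *polar* is $\mathcal X^\circ=\{\omega:\langle x,\omega\rangle\le1\ \forall x\in\mathcal X\}$. We write $|\cdot|$ for the Euclidean norm and $B_2$ for its unit ball, so that $\operatorname{vol}B_2\le(2\pi e/d)^{d/2}$. A general norm $\|\cdot\|$ has unit ball $\mathcal B$ and dual norm $\|\cdot\|_*$. For a standard Gaussian vector $g$, let $M=\mathbb E\|g\|$ and $M_*=\mathbb E\|g\|_*$. The identity $\mathbb E|\langle g,v\rangle|=\sqrt{2/\pi}\,|v|$ gives

$$\|v\|\le2M|v|,\qquad |v|\le2M_*\|v\|.\tag{1}$$

**Lemma 1** (John; Blaschke–Santaló; see Pisier [1989]). *For every body $\mathcal X$ there is a centered ellipsoid $E$ with $E\subset\mathcal X\subset\sqrt d\,E$. Moreover, $\operatorname{vol}\mathcal X\cdot\operatorname{vol}\mathcal X^\circ\le(\operatorname{vol}B_2)^2$.*

**Lemma 2** (Figiel–Tomczak-Jaegermann and Pisier; see Pisier [1989, Chapters 2–3]). *For every norm on $\mathbb R^d$ there are linear coordinates in which $MM_*\le Cd\log(2d)$.*

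**Lemma 3** (Talagrand's comparison inequality; see Vershynin [2018, Section 8.6]). *Suppose $\mathbb Ee^{\langle v,Z\rangle}\le e^{\nu^2|v|^2/2}$ for all $v$. Then, for every norm and every $u\ge1$, $\mathbb P(\|Z\|>C\nu u\,\mathbb E\|g\|)\le2e^{-u^2}$.*

**Additional Notation** The letter $C$ denotes an absolute constant that may change from line to line. Numbered constants $C_1,C_2,\dots$ are fixed. The standard Gaussian upper tail is $\bar\Phi$. Changes of coordinates act dually on strategies and cost vectors, so they preserve costs.

### 2.3 Structure of the paper

Section 3 proves the limit on information. Section 4 turns it into laws for the growth and the tracking of safe sets, in a model where safety is the only restriction on the agent. Section 5 presents the tracking algorithm and then treats bounded strategy sets with no fallback. Complete proofs are in the appendix.

## 3 A Speed Limit for Safe Exploration

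**Definition 1.** *An interaction is* Gaussian *if $c_t=m_t+\langle v_t,\theta\rangle$, where $\theta\sim N(0,I_D)$ is hidden and $(m_t,v_t)$ is determined by the past feedback and the agent's randomness. Its* information gain *is $I_t=\frac12\log\det V_t$, where $V_t=I+\sum_{i\le t}v_iv_i^\top$.*

The dimension $D$ is arbitrary. The definition covers every Gaussian prior on a linear cost, fixed or time-varying. It also covers every Gaussian-process prior on a finite strategy set.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $A$ with the following property. Let $\delta\le1/20$ and $G/\delta\ge A$. If an agent is $\delta$-safe in a Gaussian interaction and $\mathbb P(I_T\ge G)\ge1/2$, then*

$$T>(1-\gamma)\,\frac{4G\log(G/\delta)}{\psi^2}.$$

### 3.1 Sketch of the Proof of Theorem 1

Suppose the posterior standard deviation of $c_t$ is $s$. The round then yields about $s^2/2$ nats, and it is unsafe with probability at least about $e^{-\psi^2/2s^2}$. The theorem would follow if these risks added up. However, all costs depend on the same $\theta$, and an adaptive agent may try to make its violations coincide.

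We rule this out in two steps. **(i)** A hidden auditor measures the cost accurately on a sparse random set of rounds. The agent does not know which rounds these are, so on most rounds the auditor is almost as uncertain as the agent. **(ii)** Each audit therefore has a fresh chance of detecting a violation, given all earlier audits. These conditional probabilities do add up.

## 4 From Information to Safe Sets by Convex Duality

In this section a strategy is any pair $(b,x)\in\mathbb R\times\mathbb R^d$, and its cost is $b+\langle x,\omega\rangle$. The offset $b$ is a control with known effect, such as a handicap. After shifting $b$, we may take $\mathcal C=[-\psi,\psi]$. The impossibility results remain true if the agent has fewer strategies.

### 4.1 Growing the Safe Set

Let the cost vector $\omega^\star$ be fixed. The agent knows that $(0,x)$ is safe for all $x$ in a body $\mathcal X^0$, that is, $\omega^\star\in\psi(\mathcal X^0)^\circ$. It *certifies* a larger body $\mathcal X$ if it outputs $\hat\omega$ such that $(-\langle x,\hat\omega\rangle,x)$ is safe for all $x\in\mathcal X$. Equivalently, $\omega^\star\in\hat\omega+\psi\mathcal X^\circ$.

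Let $T^\star$ be the least number of rounds in which some agent plays safely and certifies $\mathcal X$, with probability at least $1-\delta$ for every admissible $\omega^\star$.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $A$ with the following property. Let $\mathcal X^0\subset\mathcal X$ be bodies in $\mathbb R^d$, and let $G=\log(\operatorname{vol}\mathcal X/\operatorname{vol}\mathcal X^0)$. If $G\ge Ad\log(d\log(1/\delta))$, then*

$$(1-\gamma)\frac{4G\log(G/\delta)}{\psi^2}\le T^\star\le(1+\gamma)\frac{4G\log(G/\delta)}{\psi^2}.$$

Taking two Euclidean balls gives the best Hausdorff radius that safety permits for the confidence region. For fixed $d,\psi,\delta$ it is

$$K(T)=\exp\Big(-(1+o(1))\frac{\psi^2T}{4d\log T}\Big).$$

In particular, exponential convergence cannot be guaranteed, even with unbounded strategies.

### 4.2 Tracking a Moving Safe Set

Now let the environment drift. At the start of each round the agent publishes an estimate $\hat\omega_t$. It *tracks at speed $\rho$* if, in every environment of speed $\rho$, with probability at least $1-\delta$, all rounds are safe and $\|\hat\omega_t-\omega_t\|\le K$ for all $t\le T$. Let $\rho^\star$ be the supremum of the speeds at which some agent tracks.

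**Theorem 3.** *For every $\gamma\in(0,1)$ there is $A$ with the following property. Suppose $\Lambda\ge A\log(2/\psi)$ and $T\Gamma\ge Ad\log(d/\Gamma)$. Then, for every norm on $\mathbb R^d$,*

$$\frac1{C\Lambda^2\log(2d)}\cdot\frac{K\Gamma}d\le\rho^\star\le(1+\gamma)\frac{K\Gamma}d .$$

*If the norm is Euclidean and $d\ge A\Lambda$, then also $\rho^\star\ge(1-\gamma)K\Gamma/d$.*

The first two hypotheses hold once the horizon is long enough. The threshold has a direct meaning. One round of drift inflates a ball of radius $K$ to radius $K+\rho$, which adds about $d\rho/K$ to its log-volume. Safe play can remove at most $\Gamma$ per round.

The threshold cannot be reached by playing only in the polar of the confidence ball. In the Euclidean case, that rule fails at a speed of order $K\psi^2/d^2$ (Appendix E).

## 5 Algorithm

Algorithm 1 attains the general lower bound on $\rho^\star$ in Theorem 3. It works in the coordinates of Lemma 2. With $C_1$ a large absolute constant, let

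$$s=\frac{\psi}{4\sqrt{2\log(8T/\delta)}},\qquad q=\frac{C_1\Lambda}s,\qquad r=80\rho qM_*\sqrt n,\qquad a=\frac sr,\tag{2}$$

where $n=2^J$ is the least power of two with $n\ge8dq^2$.

**Algorithm 1** SAFE-TRACK

1: Set $Y_t\leftarrow\omega_0$ for all $t\le0$
2: **for** $t\in\{1,\dots,T\}$ **do**
3: &emsp; For $j=0,\dots,J$, let $\bar Y_j$ be the average of $Y_{t-2^j},\dots,Y_{t-1}$
4: &emsp; $z_J\leftarrow\bar Y_J$
5: &emsp; For $j=J-1,\dots,0$, let $z_j$ be the Euclidean projection of $\bar Y_j$ onto $z_{j+1}+\rho2^j\mathcal B$
6: &emsp; Publish $\hat\omega_t\leftarrow z_0$ and draw $u_t$ uniformly from $\{\pm1\}^d$
7: &emsp; Play $x_t=au_t$ with offset $-\langle x_t,\hat\omega_t\rangle$, and observe $\ell_t$
8: &emsp; $Y_t\leftarrow\hat\omega_t+\ell_tu_t/a$

A random probe is safe with high probability as long as the *Euclidean* error is at most $r$. The difficulty is that a drift which is slow in $\|\cdot\|$ may be fast in $|\cdot|$. Line 5 catches such movements on short windows, and the projections limit the noise that these windows bring in. The resulting $r$ is proportional to $M_*$, and the noise in the norm $\|\cdot\|$ is proportional to $rM$. So the geometry enters only through $MM_*$, which Lemma 2 bounds for every norm.

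We now drop both the offset and the unbounded strategies. The strategy set is a body $\mathcal X$, the cost is $\langle x,\omega_t\rangle$, and the norm is $\|\omega\|=\max_{x\in\mathcal X}\langle x,\omega\rangle$. Let

$$\mathcal C=[\tfrac14-\psi,\tfrac14+\psi],\qquad \psi\le\tfrac1{14},\qquad 1\le\|\omega_t\|\le2\quad\text{for all }t\ge0 .$$

A safe strategy exists at every round, but none is safe for all admissible cost vectors. The agent's only task is to be $\delta$-safe. Let $\rho^\dagger$ be the supremum of the speeds at which this is possible.

**Theorem 4.** *There is an absolute constant $A$ with the following property. Let $d\ge A\Lambda$ and $T\ge(d/\psi)^4$, and set*

$$\bar\rho=\min\Big\{\psi\Gamma,\ \frac\Gamma d,\ \frac1{d^2}\Big\}.$$

*For every body $\mathcal X$ we have $\rho^\dagger\ge\bar\rho/(C\Lambda^8)$. For $\mathcal X=B_2$ we have $\bar\rho/C\le\rho^\dagger\le C\bar\rho$.*

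The three terms correspond to three ways of failing. The agent may lose track of the cost of its current strategy. It may lose the direction of $\omega_t$ because safety limits its probes. Or it may lose that direction because $\mathcal X$ limits them. The capacity term $\Gamma/d$ is the smallest when $1/d\le\psi\le2\sqrt{\Lambda/d}$. The theorem also shows that, up to logarithms, no strategy set is harder than the ball.

## 6 Conclusions

An interval constraint limits learning to $\psi^2/(4\log(T/\delta))$ nats per round. This number determines how fast a safe set can grow and how fast it can move while still being tracked. Over a range of tolerances, it also determines whether an agent with no fallback can be safe at all. We leave open whether the logarithmic gap for general norms can be closed, and what the sharp constant is for non-Gaussian noise.

## A Structure of the Appendix

- Appendix B proves Theorem 1.
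- Appendix C proves Theorem 2 and the two sharp bounds in Theorem 3.
- Appendix D analyzes Algorithm 1, completes Theorem 3, and proves Theorem 4.
- Appendix E bounds the speed that the polar-set rule can tolerate.

## B Proofs Omitted from Section 3

Let $\mathcal F_t$ be generated by the agent's randomness and $\ell_1,\dots,\ell_t$. By Bayes' rule, $\theta$ given $\mathcal F_t$ is Gaussian with covariance $V_t^{-1}$. Hence $c_t$ given $\mathcal F_{t-1}$ is Gaussian with variance $s_t^2=v_t^\top V_{t-1}^{-1}v_t$, and

$$I_T=\frac12\sum_{t\le T}\log(1+s_t^2)\le\frac12\sum_{t\le T}s_t^2.\tag{3}$$

By the chain rule, $\mathbb EI_T$ is the mutual information between $\theta$ and $\mathcal F_T$.

**Lemma 4.** *Let $S$ be a set determined by $\mathcal F_T$, with $\operatorname{vol}S\le\frac14(2\pi)^{D/2}e^{-G}$ and $\mathbb P(\theta\in S)\ge3/4$. Then $\mathbb P(I_T\ge G)\ge1/2$.*

*Proof.* The posterior density is at most $(2\pi)^{-D/2}e^{I_T}$. On the event $I_T<G$, the set $S$ therefore has posterior probability at most $1/4$. Thus $3/4\le\mathbb P(I_T\ge G)+1/4$. □

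*Proof of Theorem 1.* Let $L=\log(G/\delta)$, and suppose that $T\le(1-\gamma)4GL/\psi^2$. Set

$$z=\sqrt{(2-\gamma)L},\qquad s=\psi/z,\qquad\kappa=\gamma/30,\qquad p=\kappa^3s^2/8 .$$

Taking $A$ large makes $L$ as large as we need in terms of $\gamma$. In particular, $p\le1$.

**Many rounds are uncertain.** At the first round with $s_t>2\psi$, the conditional probability of a violation is at least $2\bar\Phi(1/2)>1/2$. So such a round exists with probability at most $2\delta\le0.1$.

Call a round *bold* if $s_t>s$, and let $N$ be the number of bold rounds. If $I_T\ge G$ and all $s_t\le2\psi$, then (3) gives

$$G\le\frac{Ts^2}2+2\psi^2N\le\frac{1-\gamma}{1-\gamma/2}\,G+2\psi^2N\le\Big(1-\frac\gamma2\Big)G+2\psi^2N.$$

Hence $N\ge\gamma G/(4\psi^2)$ with probability at least $0.4$.

**They remain uncertain for an auditor.** Let $B_t\sim\mathrm{Bernoulli}(p)$ and $\eta'_t\sim N(0,1)$ be independent of each other and of the interaction. The auditor sees what the agent sees, together with the coins $B_t$. Whenever $B_t=1$, it also sees $\tilde c_t=c_t+\kappa s\eta_t'$. Let $\mathcal G_t$ be its filtration. Given $\mathcal G_{t-1}$, the cost $c_t$ is Gaussian with variance

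$$\tilde s_t^2=v_t^\top(V_{t-1}+H_t)^{-1}v_t\le s_t^2,\qquad H_t=\frac1{\kappa^2s^2}\sum_{i<t}B_iv_iv_i^\top .$$

The coins are independent of $\mathcal F_T$, so $\mathbb E[H_t\mid\mathcal F_T]\preceq\frac\kappa8V_{t-1}$. The matrix inequality $(V+H)^{-1}\succeq V^{-1}-V^{-1}HV^{-1}$ now gives

$$\mathbb E[s_t^2-\tilde s_t^2\mid\mathcal F_T]\le\frac\kappa8s_t^2 .$$

Call a round *exposed* if $\tilde s_t^2\ge(1-\kappa)s^2$. This property is determined by $\mathcal G_{t-1}$. By Markov's inequality, given $\mathcal F_T$, each bold round fails to be exposed with probability at most $1/8$. By Markov's inequality again, at least half of the bold rounds are exposed with conditional probability at least $3/4$. So, with probability at least $0.3$, the number of exposed rounds is at least

$$k=\lceil\gamma G/(8\psi^2)\rceil .$$

**The auditor detects a violation.** An exposed round raises an *alarm* if $B_t=1$ and $\tilde c_t$ is farther than $(1+2\kappa)\psi$ from the midpoint of $\mathcal C$. We have $(1+2\kappa)/\sqrt{1-\kappa}\le1+3\kappa$. So, given $\mathcal G_{t-1}$ and whatever the posterior mean, an exposed round raises an alarm with probability at least

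$$h=p\,\bar\Phi\big((1+3\kappa)z\big).$$

Let $k'=\min\{k,\lfloor1/h\rfloor\}$, and let $P$ be the probability of an alarm among the first $k'$ exposed rounds. For each $i\le k'$, with probability at least $0.3-P$, the $i$-th exposed round exists and no alarm precedes it. Summing over the position of the first alarm gives $P\ge k'h(0.3-P)$. Since $k'h\le1$, we obtain $P\ge0.15\,k'h$.

An alarm at a safe round requires $B_t=1$ and $|\eta_t'|>2z$. The probability that this happens among the first $k'$ exposed rounds is at most $2k'p\,\bar\Phi(2z)$. For large $L$ this is at most $0.01\,k'h$. Therefore

$$\mathbb P(\text{some round is unsafe})\ge0.14\,k'h\ge0.14\min\{kh,1/2\}.$$

Finally, $(1+3\kappa)^2z^2/2\le(1-\gamma/4)L$. Using $G=\delta e^L$ and $\bar\Phi(x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$, we get

$$kh\ge\frac{\gamma\kappa^3G}{64z^2}\,\bar\Phi\big((1+3\kappa)z\big)\ge\delta\cdot\frac{\gamma^4e^{\gamma L/4}}{CL^{3/2}}\ge10\delta$$

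for large $L$. A violation thus has probability at least $\min\{1.4\delta,0.07\}>\delta$, a contradiction. □

## C Proofs Omitted from Section 4

*Proof of Theorem 2.* **Lower bound.** By Lemma 1, choose coordinates with $B_2/\sqrt d\subset\mathcal X^0\subset B_2$. Let $\omega^\star=\tau\theta$, where $\theta\sim N(0,I_d)$ and $\tau=\psi/(\sqrt d+\sqrt{2\log(1/\delta)})$. By Gaussian concentration, $\omega^\star$ is admissible with probability at least $1-\delta$.

Under this prior, an agent that attains $T^\star$ is $2\delta$-safe. The set $S=(\hat\omega+\psi\mathcal X^\circ)/\tau$ contains $\theta$ with probability at least $1-2\delta$. By Lemma 1,

$$\operatorname{vol}\mathcal X^\circ\le\frac{(\operatorname{vol}B_2)^2}{e^G\operatorname{vol}\mathcal X^0}\le d^{d/2}\operatorname{vol}(B_2)\,e^{-G}\le(2\pi e)^{d/2}e^{-G}.$$

So Lemma 4 applies with $G'=G-d\log(\sqrt e\,\psi/\tau)-\log4$. For large $A$, we have $G'\ge(1-\gamma/3)G$ and $\log(G'/2\delta)\ge(1-\gamma/3)\log(G/\delta)$. Theorem 1 with parameters $\gamma/3$, $2\delta$ and $G'$ gives the bound.

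**Upper bound.** By Lemma 1, there are ellipsoids $E_0\subset\mathcal X^0$ and $E_1\supset\mathcal X$ whose log-volume ratio is at most $G+d\log d$. Choose coordinates in which $E_0=B_2$ and $E_1$ has semi-axes $r_i\ge1$ along the coordinate axes. By Cauchy–Schwarz, it suffices to estimate each $\omega^\star_i$ within $\psi/(r_i\sqrt d)$.

Fix a small $\kappa>0$ and define

$$k_i=\Big\lfloor\frac{\log(r_i\sqrt d)}\kappa\Big\rfloor+1,\qquad N=\frac{G+\frac32d\log d}\kappa+d\ \ge\sum_ik_i,\qquad w=\frac{2\log(2N/\delta)}{\psi^2}.$$

We treat the coordinates one at a time. Coordinate $i$ uses batches $k=0,\dots,k_i-1$. In batch $k$, the vector $x$ is $e^{\kappa k}$ times the $i$-th basis vector.

- Batch $0$ has $\lceil e^{2\kappa}w\rceil$ rounds and offset $0$. It is safe because $B_2\subset\mathcal X^0$.
- Batch $k\ge1$ has $\lceil(e^{2\kappa}-1)w\rceil$ rounds and offset $-e^{\kappa k}\hat\omega_i$, where $\hat\omega_i$ is the least-squares estimate from the earlier batches.

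By induction, for $1\le k\le k_i$, the sum $P_k$ of the squared amplitudes in batches $0,\dots,k-1$ is at least $e^{2\kappa k}w$. The amplitudes are deterministic and the offsets are known, so the estimation error after these batches is exactly $N(0,1/P_k)$. It exceeds $\psi e^{-\kappa k}$ in absolute value with probability at most $2e^{-w\psi^2/2}=\delta/N$. By a union bound, with probability at least $1-\delta$, all batches are safe and all final estimates are accurate enough.

The total number of rounds is at most $d\lceil e^{2\kappa}w\rceil+N\lceil(e^{2\kappa}-1)w\rceil$. Choose $\kappa$ so that $e^{2\kappa}-1\le(2+\gamma)\kappa$. For large $A$, the total is then at most $(1+\gamma)4G\log(G/\delta)/\psi^2$. □

*Proof of Theorem 3, upper bound.* Suppose an agent tracks at speed $\rho=\lambda K$, where $\lambda=(1+\gamma)\Gamma/d$. Choose coordinates with $B_2\subset\mathcal B\subset\sqrt dB_2$. Let $\theta\sim N(0,I_d)$ and $\tau=\rho/(\sqrt d+\sqrt{2\Lambda})$. Consider the environment that moves away from the published estimate:

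$$\omega_1=\omega_0+\tau\theta,\qquad\omega_{t+1}=\omega_t+\lambda(\omega_t-\hat\omega_t).\tag{4}$$

The vector $\omega_t-(1+\lambda)^{t-1}\tau\theta$ is known to the agent, so the interaction is Gaussian.

The first step has norm at most $\rho$ with probability at least $1-\delta$. Each later step has norm at most $\rho$ as long as the error is at most $K$. Thus (4) can be coupled with a legal environment that freezes when this fails. It follows that, under (4), the agent is safe and accurate at all rounds with probability at least $1-2\delta$.

Accuracy at round $T$ places $\theta$ in a known set of volume at most

$$\Big(\frac K{\tau(1+\lambda)^{T-1}}\Big)^d(2\pi e)^{d/2}.$$

We have $\log(K/\tau)\le C\log(d/\Gamma)$. For large $A$, the hypotheses therefore give

$$d(T-1)\log(1+\lambda)-d\log(\sqrt eK/\tau)-\log4\ \ge\ G:=(1+\gamma/2)T\Gamma .$$

By Lemma 4, $\mathbb P(I_T\ge G)\ge1/2$. Also, $\log(G/2\delta)\ge\Lambda-\log(8\Lambda/\psi^2)\ge(1-\gamma/8)\Lambda$. Theorem 1 with parameters $\gamma/8$ and $2\delta$ yields $T>(1-\gamma/8)^2(1+\gamma/2)T>T$, a contradiction. □

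*Proof of Theorem 3, Euclidean lower bound.* By scaling, let $K=1$. Set $\rho=(1-\gamma)\Gamma/d$ and, in this proof only, $s^2=\psi^2/(2\log(4T/\delta))$. The agent starts from $\hat\omega_1=\omega_0$. At round $t$ it draws $u_t$ uniformly from $\{\pm1\}^d$, plays $x_t=su_t$ with offset $-\langle x_t,\hat\omega_t\rangle$, and sets

$$\hat\omega_{t+1}=\hat\omega_t+\frac sd\,\ell_tu_t .$$

Let $e_t=\omega_t-\hat\omega_t$ and $w_t=\langle u_t,e_t\rangle$, so that $c_t=sw_t$. We condition on the past and on $\omega_t$, and we consider rounds before $|e_t|$ first exceeds $1$. By Hoeffding's inequality, each such round is unsafe with probability at most $2e^{-\psi^2/2s^2}=\delta/(2T)$.

A direct computation gives $|\omega_t-\hat\omega_{t+1}|^2=|e_t|^2+Q_t/d$, where

$$Q_t=s^2\ell_t^2-2s\ell_tw_t,\qquad\mathbb EQ_t\le s^2(1+s^2-2|e_t|^2).$$

For large $A$ we have $s^2\le\gamma/4$ and $d(2\rho+\rho^2)\le(1-3\gamma/4)s^2$. The inequality $(y+\rho)^2\le(1+\rho)y^2+\rho+\rho^2$ then shows that, whatever the environment does,

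$$d\,(|e_{t+1}|^2-|e_t|^2)\le R_t:=(1+\rho)Q_t+(1-3\gamma/4)s^2 .$$

We always have $\mathbb ER_t\le5s^2$. If $|e_t|^2\ge1-\gamma/8$, then $\mathbb ER_t\le-\gamma s^2/4$.

Both $\ell_t$ and $w_t$ are sub-Gaussian with absolute constants, so $R_t$ has sub-exponential norm at most $Cs$. Hence $\mathbb Ee^{\mu R_t}\le\exp(\mu\mathbb ER_t+C\mu^2s^2)$ for $0\le\mu\le1/C$. Take $\mu$ to be a small absolute multiple of $\gamma$. Then $\mathbb Ee^{\mu R_t}\le1$ when $|e_t|^2\ge1-\gamma/8$, and $\mathbb Ee^{\mu R_t}\le2$ otherwise.

Let $Z_t=\exp(\mu d(|e_t|^2-1))$ and $\epsilon=e^{-\mu\gamma d/8}$. Then $Z_1\le\epsilon$, and in both cases the conditional expectation of $Z_{t+1}$ is at most $Z_t+\epsilon$. Stop the process when $|e_t|>1$, which means $Z_t>1$. By Markov's inequality, this happens by round $T$ with probability at most $T\epsilon$. Since $d\ge A\Lambda$, this is at most $\delta/2$. □

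## D Proofs Omitted from Section 5

We analyze Algorithm 1 under slightly perturbed feedback, because Theorem 4 needs this. Let $e_t=\omega_t-\hat\omega_t$, and suppose that line 8 receives

$$\ell_t=h_t+a\langle u_t,e_t+\phi_t\rangle+\eta_t,\tag{5}$$

where $h_t\in\mathbb R$ and $\phi_t\in\mathbb R^d$ are determined before $u_t$ is drawn. Call round $t$ *regular* if

$$|h_t|\le1,\qquad|e_t|\le r,\qquad|\phi_t|\le\frac r{4(J+1)} .$$

In a regular round $a|e_t+\phi_t|\le2s$. Hoeffding's inequality then gives, conditionally on the past,

$$\mathbb P\big(a|\langle u_t,e_t+\phi_t\rangle|>\psi/2\big)\le\delta/(4T).\tag{6}$$

**Lemma 5.** *Suppose the speed is at most $\rho$. With probability at least $1-\delta/4$, every round $t\le T$ that is preceded only by regular rounds satisfies*

$$|e_t|\le r,\qquad\|e_t\|\le C_2\,\rho q^2d\log(2d)+\max_{i<t}\|\phi_i\| .$$

*Proof.* For $t\le0$, set $\omega_t=\omega_0$ and $\phi_t=0$. Let $\xi_t=Y_t-\omega_t-\phi_t$ in regular rounds, and $\xi_t=0$ otherwise. By (5), the $\xi_t$ are martingale differences.

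**Bounding the noise.** In a regular round, $\ell_t-h_t$ is conditionally centered and sub-Gaussian with variance proxy at most $2$. Let $L=1+2\sqrt{\log(16T/\delta)}$. Then $|\ell_t|>L$ has conditional probability at most $\delta/(8T)$.

Define $\zeta_t=u_t\ell_t\mathbf 1\{|\ell_t|\le L\}$. We have $|\langle v,\zeta_t\rangle|\le L|\langle v,u_t\rangle|$ for all $v$. So $\zeta_t$ minus its conditional mean is conditionally sub-Gaussian with parameter $CL$ in every unit direction. By Hölder's inequality, the truncation changes the conditional mean of $u_t\ell_t$ by a vector of Euclidean length at most $C/\sqrt T$.

With probability at least $1-\delta/8$, no regular round is truncated. On this event, the sum of $a\xi_t$ over any $m\le T$ consecutive rounds splits into two terms. The first is a martingale sum that satisfies the hypothesis of Lemma 3 with $\nu=CL\sqrt m$. The second has Euclidean length at most $C\sqrt m$.

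Apply Lemma 3 to the first term and (1) to the second. Take a union bound over at most $T^2$ windows and over the three norms $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|$. If $C_1$ is large enough, then with probability at least $1-\delta/4$ in total, every average $\bar\xi$ over $2^j$ consecutive rounds satisfies

$$\|\bar\xi\|\le\frac{qrM}{2^{j/2}},\qquad\|\bar\xi\|_*\le\frac{qrM_*}{2^{j/2}},\qquad|\bar\xi|\le\frac{qr\sqrt d}{2^{j/2}}.\tag{7}$$

**Bounding the Euclidean error.** Fix $t$ as in the statement. Write $\bar Y_j=\bar\omega_j+\bar\phi_j+\bar\xi_j$, with all averages taken over the window of line 3. The speed bound gives $\|\bar\omega_j-\bar\omega_{j+1}\|\le\rho2^j$.

Let $z'_j$ be the points that lines 4–5 would compute from $\bar\omega_j+\bar\xi_j$ in place of $\bar Y_j$. The point $y=z'_{j+1}+\bar\omega_j-\bar\omega_{j+1}$ is feasible for the $j$-th projection. Hence $|z_j'-\bar\omega_j-\bar\xi_j|\le|y-\bar\omega_j-\bar\xi_j|$. Expanding the squares gives

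$$|z'_j-\bar\omega_j|^2\le|y-\bar\omega_j|^2+2\langle\bar\xi_j,z'_j-y\rangle\le|z'_{j+1}-\bar\omega_{j+1}|^2+4\rho2^j\|\bar\xi_j\|_* .$$

Sum over $j$, and note that $\bar\omega_0=\omega_{t-1}$. By (7) and (2),

$$|z_0'-\omega_{t-1}|^2\le\frac{q^2r^2d}n+10\rho qrM_*\sqrt n\le\frac{r^2}8+\frac{r^2}8 .$$

If $\Pi$ is the projection onto a closed convex set, both $\Pi$ and $I-\Pi$ are 1-Lipschitz. So the map $(Y,z)\mapsto z+\Pi(Y-z)$ is 1-Lipschitz in each argument, and $|z_0-z_0'|\le\sum_j|\bar\phi_j|\le r/4$. By (1), we also have $|\omega_t-\omega_{t-1}|\le2\rho M_*\le r/4$. Together these give $|e_t|\le r$.

**Bounding the error in the given norm.** We have $\|z_0-z_J\|\le\rho n$ and $\|\bar\omega_J-\omega_t\|\le\rho n$. Thus

$$\|e_t\|\le2\rho n+\|\bar\xi_J\|+\|\bar\phi_J\|\le32\rho q^2d+80\rho q^2MM_*+\max_{i<t}\|\phi_i\| .$$

Lemma 2 completes the proof. □

*Proof of Theorem 3, lower bound for every norm.* Algorithm 1 receives the feedback (5) with $h_t=0$ and $\phi_t=0$. On the event of Lemma 5, induction shows that every round is regular. By (6), the probability that some regular round is unsafe is at most $\delta/4$. Since $q^2\le C\Lambda^2/\Gamma$, the error is at most $K$ for $\rho=K\Gamma/(Cd\Lambda^2\log(2d))$. □

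**The controller for Theorem 4.** Here $\mathcal X$ is the unit ball of $\|\cdot\|_*$. The agent plays

$$x_t=b_tp_t+w_t,$$

with a direction $p_t\in\mathcal X$, a scale $b_t\in[0,1/2]$, and a probe $w_t$ specified later. Let $\chi_t=\langle p_t,\omega_t\rangle$ and $h_t=b_t\chi_t-1/4$.

- *Direction.* Time is divided into long blocks of $n'=\lfloor1/(100\rho)\rfloor$ rounds. At the start of block $k$, the agent takes an estimate of the cost vector and a maximizer $\bar p_k$ of this estimate over $\mathcal X$. The first estimate is $\omega_0$, and $\bar p_0=\bar p_1$. During block $k$, $p_t$ moves at constant speed from $\bar p_{k-1}$ to $\bar p_k$.
- *Scale.* Initially $b_1=1/(4\|\omega_0\|)$. The scale is constant on short blocks of $m=\lceil C_3\Lambda/\psi^2\rceil$ rounds. After a short block with average feedback $\bar\ell$, it becomes $b-\frac12(\bar\ell-\frac14)$, clipped to $[0,1/2]$.

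We require $n'\ge250m/\psi$, which holds when $\rho\le\psi\Gamma/C$.

**Lemma 6.** *Suppose that, up to round $t$:*

*(a) each estimate taken was within $1/50$ of the cost vector of its round;*

*(b) in each completed short block, the average of $\langle w_i,\omega_i\rangle+\eta_i$ had absolute value at most $\psi/100$.*

*Then $|h_t|\le\psi/10$.*

*Proof.* At any round $i\le t$, the two estimates that define $p_i$ are within $1/50+2\rho n'\le0.04$ of $\omega_i$. Therefore $\chi_i\in[0.9,2]$. Also $|\chi_{i+1}-\chi_i|\le4/n'+\rho\le5/n'$. With the scale held fixed, $h$ thus changes by at most $\psi/100$ over $m$ rounds.

We claim that $|h|\le0.08\psi$ at the start of each short block, which proves the lemma. Initially $|h_1|\le\rho/4$. If the claim holds for one block, then $|h|\le0.09\psi$ just before the next update. Moreover, $\bar\ell-1/4=h+\epsilon$ with $|\epsilon|\le\psi/50$. Before clipping, the new value of $h$ is $(1-\chi/2)h-\chi\epsilon/2$. Its absolute value is at most $0.55\cdot0.09\psi+0.02\psi<0.08\psi$. Clipping can only reduce it, since $1/(4\chi)\in[0,1/2]$. □

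In the rounds considered below, $\langle w_i,\omega_i\rangle+\eta_i$ is conditionally centered and sub-Gaussian with variance proxy at most $2$. We choose $C_3$ so that (b) fails on these rounds with probability at most $\delta/4$.

*Proof of Theorem 4.* **Safety on the ball.** Let $\rho=\bar\rho/C$ with $C$ large. Take $w_t=a'u_t$, where $u_t$ is uniform on $\{\pm1\}^d$ and $a'=\min\{s,1/(2\sqrt d)\}$, with $s$ from (2). Then $x_t\in B_2$. As in (6), all probes have cost at most $\psi/2$ in absolute value, with probability at least $1-\delta/4$.

As the estimate, use the average of $\ell_tu_t/a'$ over the previous long block. The vector $\ell_tu_t$ has conditional mean $a'\omega_t$, and its marginals in unit directions have sub-exponential norm at most $C$. Apply Bernstein's inequality for martingales on a $1/2$-net of the sphere, and use $d\ge\Lambda$. With probability at least $1-\delta/4$, every estimate is within $C(\sqrt{d/n'}+d/n')/a'$ of the average cost vector of its block.

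Since $a'^2/d$ is at least an absolute multiple of $\min\{\Gamma/d,1/d^2\}$, our choice of $\rho$ makes this error at most $1/100$. The drift adds at most $\rho n'\le1/100$. So (a) holds, and by Lemma 6 every round is safe.

**Safety on every body.** Narrow the interval to the half-width $\psi'=\min\{\psi,1/(C_4\sqrt d\Lambda^2)\}$, with $C_4$ large. Use $\psi'$ in place of $\psi$ in (2) and in the controller. Tune Algorithm 1 to the speed

$$\rho_0=\frac1{100\,C_2q^2d\log(2d)} .$$

For large $A$, the hypotheses give $\log(2d)\le\Lambda$ and $J+1\le C\Lambda$. By (2), $M_*/r\le C\sqrt d\,\Lambda$. Let the true speed be at most $\rho=\min\{\rho_0,\psi'^3/(C\Lambda)\}$. Since $\rho_0\ge\psi'^2/(Cd\Lambda^4)$, we have $\rho\ge\bar\rho/(C\Lambda^8)$.

The controller takes its estimates from Algorithm 1, and it simulates the offset by moving along $p_t$:

$$w_t=a\big(u_t-4b_t\langle u_t,\hat\omega_t\rangle p_t\big).$$

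Since $4b_t\chi_t=1+4h_t$, the shifted feedback $\ell_t-1/4$ has the form (5) with $\phi_t=-4h_t\hat\omega_t$. We pass it to line 8. For the analysis, allow $x_t$ to leave $\mathcal X$. The actual agent plays $0$ in that case, and we show that this case does not arise on the good event.

Call round $t$ *good* if $|e_t|\le r$, $\|e_t\|\le1/50$ and $|h_t|\le\psi'/10$. In a good round $\|\hat\omega_t\|\le3$, so $\|\phi_t\|\le2\psi'\le1/100$. By (1) and the choice of $C_4$, we also have $|\phi_t|\le4\psi'M_*\le r/(4(J+1))$. So good rounds are regular.

Each of the following four events has probability at least $1-\delta/4$:

1. the event of Lemma 5;
2. condition (b) holds for all short blocks made of good rounds;
3. $|\langle w_t,\omega_t\rangle|\le\psi'/2$ in all good rounds, by (6);
4. $\|u_t\|_*\le C\sqrt\Lambda M_*$ for all $t$, by Lemma 3.

Assume all four, and suppose that all rounds before $t$ are good. Lemma 5 gives $|e_t|\le r$ and $\|e_t\|\le1/50$. Lemma 6 then gives $|h_t|\le\psi'/10$. By induction every round is good, and hence safe. Finally,

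$$\|w_t\|_*\le7a\|u_t\|_*\le C\psi'\sqrt d\,\Lambda\le1/2,$$

so $x_t\in\mathcal X$ for all $t$.

**Impossibility above $C\psi\Gamma$.** From now on $\mathcal X=B_2$. Fix a large constant $C_5$, and then take $A$ large. Let $\rho=C_5\psi\Gamma$ and $m=\lceil7\psi/\rho\rceil$, and fix a unit vector $v$. Divide time into blocks of $2m$ rounds, each with an independent uniform sign $\sigma$. At position $i$ in a block, let

$$\omega=\Big(\frac32+7\psi\sigma\,\frac{\min\{i,2m-i\}}m\Big)v .$$

This environment is admissible. At $i=m$ no strategy is safe for both signs, because

$$\frac{3/2+7\psi}{3/2-7\psi}>\frac{1/4+\psi}{1/4-\psi}.$$

Condition on the earlier blocks. The relative entropy between the two laws of the feedback up to position $m$ is at most $98m\psi^2\le\Lambda/4+1/2$. By the Bretagnolle–Huber inequality, the average error of any test is at least $\frac14e^{-\mathrm{KL}}$. So the block contains a violation with conditional probability at least $(\delta/T)^{1/4}/7$. There are at least $\sqrt T$ blocks. Hence a violation occurs with probability at least $1-\exp(-(T\delta)^{1/4}/7)>\delta$.

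**Impossibility above $C\min\{\Gamma/d,1/d^2\}$.** Let $\rho=C_5\min\{\Gamma/d,1/d^2\}$, $m=\lceil\pi/\rho\rceil$ and $N=\lfloor T/m\rfloor$. Fix $y_0$ of length $3/2$. For $1\le k\le N+1$, let $y_k=3\theta_k/(2\sqrt d)$, with independent $\theta_k\sim N(0,I_d)$. Set

$$\omega_{km+i}=\cos\Big(\frac{\pi i}{2m}\Big)y_k+\sin\Big(\frac{\pi i}{2m}\Big)y_{k+1},\qquad0\le i<m .$$

Since $d\ge A\Lambda$, with probability at least $1-\delta$ all the $d\times2$ matrices $(y_k,y_{k+1})$ have their singular values in $[1,2]$. The path is then admissible and has speed at most $\rho$. An agent that is $\delta$-safe at speed $\rho$ is therefore $2\delta$-safe in this Gaussian interaction.

Safety implies the event $\mathcal E$ that $\langle x_{km},\theta_k\rangle\ge\sqrt d/10$ for all $1\le k\le N$. If the plays were independent of $\theta$, then $\mathcal E$ would have probability at most $e^{-4G}$, where $G=Nd/800$. Our choice of $\rho$ gives

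$$G\ge Td\rho/C\ge5T\min\{\Gamma,1/d\}\ge5\sqrt T.\tag{8}$$

Modify the agent so that it plays $0$ from the first round at which $I_t$ would exceed $G$. Its history then has mutual information at most $G$ with $\theta$. By Fano's inequality, it achieves $\mathcal E$ with probability at most $(G+\log2)/(4G)\le0.3$. The two agents coincide when $I_T\le G$. So the original agent has $\mathbb P(I_T>G)\ge0.7-2\delta\ge1/2$.

This gives two upper bounds on $G$. First, $|v_t|^2\le9/(4d)$, so (3) yields $G\le9T/(8d)$. Second, (8) implies $\log(G/2\delta)\ge\Lambda/2$, so Theorem 1 with $\gamma=1/2$ yields $G<4T\Gamma$. Together these contradict (8). □

## E Application to the Polar-Set Rule

Consider the Euclidean setting of Theorem 3. A strategy that is safe for every cost vector in $\hat\omega_t+KB_2$ satisfies $|x_t|\le\psi/K$. The next result shows that this restriction loses a factor of order $d/\Lambda$ in speed.

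**Proposition 1.** *Let $d\ge A\Lambda$ for a large absolute constant $A$, and let $T\ge(d/\psi)^4$. An agent that always plays $|x_t|\le\psi/K$ cannot track at speed $200K\psi^2/d^2$.*

*Proof.* Suppose it does. Use the environment (4) with $\lambda=200\psi^2/d^2$, and let $W=(1+\lambda)^{2T-2}\tau^2d/K^2$. We have $\tau^2d/K^2\ge\lambda^2/4$ and $T\ge(200/\lambda)^2$. Hence $W\ge T^2\lambda^4/16>100$.

Accuracy at round $T$ places $\theta$ in a known ball of radius $\sqrt{d/W}$, whose volume is at most $(2\pi e/W)^{d/2}$. By Lemma 4, with positive probability $(\det V_T)^{1/d}\ge W/(16e)\ge W/44$. On the other hand,

$$(\det V_T)^{1/d}\le\frac{\operatorname{tr}V_T}d\le1+\frac{\tau^2\psi^2}{dK^2}\sum_{t\le T}(1+\lambda)^{2t-2}\le1+\frac{2W\psi^2}{\lambda d^2}=1+\frac W{100}.$$

These bounds force $W<80$, a contradiction. □
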